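# Which Structural Parameters Give Polynomial Kernels for Constraint Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel lower bounds for constraint satisfaction are usually proved for one structural parameter at a time. We treat all parameters of the constraint graph at once, for networks of bounded arity. Under a nondeterministic, nonuniform strengthening of FPT ≠ W[1], constraint satisfaction parameterized by a minor-monotone parameter plus the number of values has a polynomial kernel if and only if variable elimination of bounded width produces one. If unsatisfiability requires nondeterministic circuits of size $2^{n^{\Omega(1)}}$ at all large lengths, the same holds for arbitrary graph parameters, with quasi-polynomial preprocessing time and polylogarithmic width. Under the second assumption we also treat fixed universes: if preprocessing of quasi-polynomial time and output size is possible for every fixed universe, then elimination with short nogoods achieves it. The results follow from unconditional statements about individual constraint graphs.

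*Keywords:* Kernelization, Constraint Satisfaction, Variable Elimination, Treewidth, Computational Complexity.

## 1 Introduction

Variable elimination is one of the oldest ways to simplify a constraint network. A part of small induced width that touches few other variables is solved and replaced by a table on these variables (Dechter 1999). Its clausal form is a standard preprocessing step in SAT solvers (Eén and Biere 2005).

Szeider (2011) asked how far any efficient preprocessing can shrink AI problems, measured by structural parameters of the input. He showed that induced width, backdoor size and loop cutset size, among others, give no polynomial kernels unless NP ⊆ coNP/poly (see also Gaspers and Szeider 2014). Each of these results concerns one parameter. They leave open where the limit of preprocessing lies. Which structure of a constraint graph does allow a small kernel? Can some unknown technique exploit structure that variable elimination cannot?

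For polynomial-time *solvability*, Grohe (2007) answered the corresponding question: with bounded arity, and unless FPT = W[1], only constraint graphs of bounded treewidth help. For kernelization we know of three kinds of partial answers.

- Protrusion decompositions are a general *sufficient* condition for small kernels (Bodlaender et al. 2016; Fomin et al. 2012).
- For particular graph problems there are dichotomies among parameters of one form, the deletion distance to a minor-closed class (Bougeret, Jansen and Sau 2022; Dekker and Jansen 2024; Ghazy, Greilhuber and Hartmann 2026). Jansen and Kratsch (2013) study deletion distances for coloring.
- Kernel sizes for restricted constraint *languages* have been studied in terms of the number of variables (e.g., Chen, Jansen and Pieterse 2020).

**Results.** We show that, for networks of bounded arity and under the hypotheses (H1) and (H2) of Section 2, variable elimination accounts for all kernels that come from the constraint graph. Let $\pi$ be a graph parameter, $n$ the number of variables, and $d$ the number of values.

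- Assume (H1). If $\pi$ is minor-monotone, then a kernel polynomial in $\pi+d$ exists if and only if elimination of constant width leaves $\pi^{O(1)}$ variables. For arbitrary $\pi$, such elimination matches any polynomial kernel up to a polynomial and a factor $n^\epsilon$ (Theorem 2).
- Assume (H2), and allow quasi-polynomial time. Then the equivalence holds for every $\pi$, with polylogarithmic width (Theorem 3).
- Assume (H2). If quasi-polynomial time suffices to reach size quasi-polynomial in $\pi$ over every fixed universe, then elimination with short nogoods does so (Theorem 4).

Both hypotheses imply NP ⊄ coNP/poly and are not known to follow from it. Some assumption like (H1) is needed, since the first equivalence implies FPT ≠ W[1].

A composition argument may design its own graph, whereas we have to work inside a given one. We show that when elimination gets stuck, the graph can carry a large *memory* whose address is set by hard subproblems. A preprocessor that cannot solve these subproblems has to keep one bit for every cell.

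## 2 Formal Background

Fix an arity bound $\rho\ge2$. All constants may depend on $\rho$. A *network on* an $n$-vertex graph $G$ has variables $V(G)$, a universe $U$ of $d\ge2$ values, and constraints given as tables, whose scopes are cliques of at most $\rho$ vertices. We merge constraints with equal scopes and add trivial constraints, so that the constraint graph is exactly $G$.

A *structural parameter* is a function $\pi$ from graphs to positive integers that is bounded by a polynomial in $n$. It is *minor-monotone* if taking minors never increases it.

> **CSP**($\pi$+dom)
>
> *Instance:* A network $I$ with constraint graph $G$, and an integer $p$ promised to be at least $\pi(G)$.
>
> *Parameter:* $p+d$.
>
> *Question:* Does $I$ have a solution?

In $U$-**CSP**($\pi$) the universe is fixed and the parameter is $p$. A *compression* maps instances to strings so that instances with the same image have the same answer. A *kernel* is a compression that outputs an equivalent instance of the same problem. Either is *polynomial* if the output length is polynomial in the parameter. Both are deterministic, and run in polynomial time unless stated otherwise. *Quasi-polynomial* in $x$ means $2^{(\log (x+2))^{O(1)}}$.

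For a single graph $G$, a circuit *compresses* the $d$-valued networks on $G$ *below $M$ bits* if it has fewer than $2^M$ different outputs on them, and networks with equal outputs are equisatisfiable.

**Residues.** We write $N(X)$ for the set of neighbors of $X$ outside $X$. A set $S\subseteq V(G)$ is a *$(w,h)$-residue* if every component of $G-S$ has treewidth at most $w$ and at most $h$ neighbors. This is essentially a protrusion decomposition.

For $h\ge\rho$, variable elimination replaces each component $Y$ by a table on $N(Y)$. In time $(nd)^{O(w+h)}$ it gives an equisatisfiable network of size
$$((|S|+1)d)^{O(h)}. \tag{1}$$
By NP-completeness, the result can be rewritten as a binary network over three values at polynomial cost.

**Hypotheses.** Consider $k$-partite graphs with parts of size $m$. Let $\Lambda(k,m)$ be the least size of a nondeterministic circuit that accepts exactly those with *no* $k$-clique.

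- **(H1)** For every $c$ there is a $k$ such that $\Lambda(k,m)>m^c$ for all large $m$.
- **(H2)** There is a $\delta>0$ such that $\Lambda(k,3)\ge2^{k^\delta}$ for all large $k$.

By standard reductions, (H2) is the assumption on unsatisfiability from the abstract. Neither hypothesis requires an exponent linear in $k$. In particular, both are compatible with the recently announced subexponential running times for 3SAT (see Dias and Lima 2026).

**Graphs.** A set $A$ is *linked to* $Z$ if there are $|A|$ vertex-disjoint, possibly trivial, paths from $A$ to $Z$. We use the following facts.

- **(G1)** There is an increasing polynomial $g$ such that treewidth at least $g(t)$ forces a $t\times t$ grid minor (Chekuri and Chuzhoy 2016).
- **(G2)** Suppose $G$ has a tree decomposition with bags of size at most $W$. Every family of connected sets has $N$ disjoint members or is hit by at most $NW$ vertices. The hitting set is obtained by repeatedly taking a lowest bag whose subtree contains a member not yet hit. Also, for any vertex weights, deleting some bag leaves only components of at most half the total weight (see Robertson and Seymour 1986).
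- **(G3)** A tree decomposition of width $w$, if one exists, can be found in time $n^{O(w)}$ (Arnborg, Corneil and Proskurowski 1987). One of width polynomial in the optimum can be found in polynomial time (Amir 2010).
- **(G4)** Suppose $M\ge2$ terminals cannot be disconnected by deleting fewer than $\kappa$ edges and nonterminal vertices in total. Then there are $\Omega(\kappa/\log M)$ trees that each contain all terminals and pairwise share no edge and no nonterminal (Cheriyan and Salavatipour 2007; see also Chekuri and Korula 2014).

## 3 Tools for Kernel Lower Bounds

The first lemma is a nondeterministic form of a theorem of Amir, Beigel and Gasarch (2003); see Ben Daniel (2026, Lemma 13.6). We include a proof because we need it at a single input length.

Let $L\subseteq\{0,1\}^\ell$, and let $\chi$ be its characteristic function, applied to tuples coordinatewise. A *$t$-excluder* is a nondeterministic circuit with inputs $x\in(\{0,1\}^\ell)^t$ and $e\in\{0,1\}^t$ that, for every $x$, accepts some $e$ and does not accept $e=\chi(x)$.

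**Lemma 1.** *If $L$ has a $t$-excluder of size $s$, then its complement has a nondeterministic circuit of size $(st\ell)^{O(1)}$.*

*Proof.* Say that a string $z$ *helps* a $(t-1)$-tuple $y$ if the excluder accepts $(z,y)$ with some $e$ such that $e_1=\chi(z)$. Start with the set $Y$ of all $(t-1)$-tuples. While $Y$ is nonempty and some $z$ helps at least a quarter of it, put $z$ on a list and remove the tuples it helps.

If $Y$ becomes empty, the list has $O(t\ell)$ entries. Guessing $z$ from the list and setting $e_1=\chi(z)$ gives a $(t-1)$-excluder. It uses one copy of the old circuit and $(t\ell)^{O(1)}$ further gates. We repeat with this excluder.

For $t=1$ no string helps. So at some stage we reach a nonempty $Y$ of which every $z$ helps less than a quarter. By Hoeffding's inequality and a union bound, there is a sequence of $O(\ell)$ tuples of which every $z$ helps fewer than half. Accept $z$ if, for more than half of these tuples $y$, the excluder accepts $(z,y)$ with some $e$ having $e_1=1$. If $z\notin L$, every tuple that is not helped qualifies. If $z\in L$, only helped tuples qualify. ∎

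A *memory* on $G$ with $M\ge2$ cells and $d$ values consists of

- a network on $G$ with at most $d$ values, and further unary constraints $C_1,\dots,C_M$;
- a set $A$ of *ports*, each of which *displays* a symbol from an alphabet $\Sigma$ as a function of its value, where $|\Sigma|\le d$;
- *addresses* $\sigma^1,\dots,\sigma^M\in\Sigma^A$.

For each $j$ we require:

- **(M1)** Some solution displays $\sigma^j$ and satisfies all $C_i$ with $i\ne j$.
- **(M2)** Every solution that displays $\sigma^j$ violates $C_j$.

A *$k$-core* is a connected subgraph with a $k\times k$ grid minor and a designated vertex, its *root*. By (G1), treewidth at least $g(kj)$ yields $j$ disjoint $k$-cores. A memory is *$k$-driven* if its ports are linked to the roots of a family of disjoint $k$-cores.

For example, $M$ disjoint $k$-cores give the *trivial memory* with two values. Its ports are the roots, its network has no constraints, $\sigma^j$ is the $j$th unit vector, and $C_j$ sets the $j$th root to 0.

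We build networks from *tracks*. A value is a tuple with one entry per track, so the numbers of values multiply. A condition that relates tracks at one vertex is a unary constraint.

The collision step in the next proof is the one that Fomin and Golovach (2026) use for OR- and AND-compression.

**Lemma 2.** *Suppose $G$ has a $k$-driven memory with $M$ cells and $d$ values. If a circuit of size $s$ compresses the $d^3m^2$-valued networks on $G$ below $M$ bits, then $\Lambda(k,m)\le(sndmM)^{O(1)}$.*

*Proof.* Let $x$ consist of one clique instance $x_{v,\sigma}$ for each port $v$ and symbol $\sigma$. For $T\subseteq[M]$ we define a network $J(x,T)$ with three tracks.

The first is the memory, with $C_i$ imposed for all $i\notin T$. The second copies the symbol of each port along its path to a root.

The third lives on the cores. In the core reached from port $v$, every vertex holds a triple $(\sigma,y,z)\in\Sigma\times[m]^2$. The entry $\sigma$ is constant on the core and equals the symbol arriving at the root. The entry $y$ is constant on each row of the grid model, and $z$ on each column. In branch set $(a,a)$ we require $y=z$. In branch set $(a,b)$ with $a\ne b$ we require that vertex $y$ of part $a$ and vertex $z$ of part $b$ are adjacent in $x_{v,\sigma}$. Thus the core permits $\sigma$ exactly if $x_{v,\sigma}$ has a $k$-clique.

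Let $\chi$ indicate having a $k$-clique, and let $e^j$ have a 1 exactly at the positions $(v,\sigma^j_v)$. If $\chi(x)=e^j$, then (M1) and (M2) show that $J(x,T)$ is satisfiable if and only if $j\in T$.

On input $(x,e)$, guess sets $T,T'$ and an index $j\in T\setminus T'$. Accept if $e=e^j$ and the networks $J(x,T)$ and $J(x,T')$ have the same compressed image. There are $2^M$ sets $T$, so some $e$ is accepted. By the previous paragraph, $\chi(x)$ is not. Now apply Lemma 1. ∎

## 4 Variable Elimination

We find residues by local search. A *move* chooses sets $A,Q$ of at most $h$ vertices each, lets $X$ be the union of the components of $G-Q$ that meet $A$, and replaces $S$ by $(S\setminus X)\cup Q$. A $(w,h)$-residue is *reduced* if no move gives a smaller $(w,h)$-residue. Starting from $V(G)$, we find a reduced residue in time $n^{O(w+h)}$. The procedure does not depend on any structural parameter.

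The following exchange argument is modeled on the one for lean tree decompositions (Bellenbaum and Diestel 2002).

**Lemma 3.** *Let $S$ be a reduced $(w,h)$-residue. Suppose that $A\subseteq S$ has at most $h$ vertices and is not linked to a set $Z$. Then there are a set $Q$ with $|Q|<|A|$ and a component of $G-Q$ that meets $A$, avoids $Z$, and has treewidth greater than $w$.*

*Proof.* By Menger's theorem there are an $A$–$Z$ separator $Q$ with $|Q|<|A|$ and $|Q|$ disjoint $A$–$Z$ paths, each containing one vertex of $Q$. Let $X$ and $S'=(S\setminus X)\cup Q$ be given by the move $(A,Q)$. Then $X$ avoids $Z$, and $|S'|<|S|$ because $A\subseteq X\cup Q$. Suppose $G[X]$ has treewidth at most $w$. We show that $S'$ is a residue, which is a contradiction.

A component $Y$ of $G-S'$ that meets $X$ is a component of $G[X]$ and has its neighbors in $Q$. Any other component $Y$ lies in a component $Y_0$ of $G-S$, and
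$$N(Y)\subseteq (N(Y_0)\setminus X)\cup(Q\cap Y_0).$$
For $q\in Q\cap Y_0$, follow its path back towards $A$. All vertices before $q$ lie in $X$, and the path leaves $Y_0$ because $A\subseteq S$. So it contains a vertex of $N(Y_0)\cap X$. The paths are disjoint, hence $|N(Y)|\le|N(Y_0)|\le h$. ∎

**Lemma 4.** *Let $S$ be a reduced $(w,h)$-residue.*

*(a) Let $w\ge g(kh)$, and let $Z$ be the set of roots of a largest family of disjoint $k$-cores. Every subset of $S$ with at most $h$ vertices is linked to $Z$.*

*(b) No proper subset of $S$ is a $(w,h)$-residue.*

*(c) If $S^*$ is a $(w,\eta)$-residue with $\eta<h$, then $|S|\le|S^*|+\eta(|S^*|+1)^\eta$.*

*Proof.* (a) Otherwise the component from Lemma 3 contains $h$ disjoint $k$-cores. It contains no root, so every core of the family that meets it also meets $Q$. There are fewer than $h$ such cores, and replacing them enlarges the family.

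(b) Let $S'\subsetneq S$ be a residue, let $v\in S\setminus S'$, and let $X$ be the component of $G-S'$ containing $v$. The move $(\{v\},N(X))$ gives $S\setminus X$. This is a smaller residue, since every component it leaves is $X$ or a component of $G-S$.

(c) For $Z\subseteq S^*$ with $|Z|\le\eta$, let $X_Z$ be the union of the components of $G-S^*$ with neighborhood $Z$. A set of $\eta+1$ vertices of $S\cap X_Z$ is not linked to $Z$. Lemma 3 would then give a connected subset of $X_Z$ of treewidth greater than $w$. Hence $|S\cap X_Z|\le\eta$, and we sum over $Z$. ∎

The next lemma replaces protrusions by minors, an idea used by Fomin et al. (2012).

**Lemma 5.** *Fix $w$ and $h$. If $S$ is a reduced $(w,h)$-residue of $G$, then it is also one of some minor of $G$ with $O((|S|+1)^h)$ vertices.*

*Proof.* Being a reduced $(w,h)$-residue is expressible in monadic second-order logic. Indeed, treewidth at most $w$ is described by finitely many excluded minors, and a move decreases the size exactly if $|S\cap X|>|Q\setminus S|$, where $|Q|\le h$. Let $t$ be the quantifier rank of the formula.

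Group the components of $G-S$ by their neighborhoods. This gives at most $(|S|+1)^h$ pieces, each with at most $h$ labeled boundary vertices. Such labeled graphs have finitely many types of rank $t$, and they are well-quasi-ordered by label-preserving minors (Robertson and Seymour 2010). So every type has finitely many minimal members. Replace each piece by a minimal minor of the same type. By the Feferman–Vaught composition theorem (see Makowsky 2004), the formula remains true. ∎

## 5 Constraint Networks over Growing Universes

To beat a kernel of size $(p+d)^c$, we need a memory with many more cells than values. No variable can then hold a whole address. The main construction therefore sends an address in $r$ pieces along disjoint paths, and certifies these paths with short labels.

**Lemma 6.** *Fix $r$ and $h\ge r2^{r+1}$. Let $K,W\ge2$, let $G$ have treewidth less than $W$, and let $Z$ be a set of at most $W$ vertices. Let $X_1,\dots,X_N$, where $W^r<N\le K^r$, be disjoint connected sets that avoid $Z$. Suppose that each $N(X_j)$ contains an $h$-set $A_j$ linked to $Z$, and that some tree in $G$ of maximum degree at most $K$ meets every $X_j$. Then $G$ has a memory with ports in $Z$, at least $N/W^r$ cells, and $O(K^3W^h(\log K)^{h+1})$ values.*

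*Proof.* **Regions and windows.** The *weight* $\mu(Y)$ of a vertex set $Y$ is the number of sets $X_j$ contained in it. We define a forest of *regions*. The top regions are the components of $G-Z$ of positive weight. For each region $Y$, use (G2) to choose $\beta(Y)\subseteq Y$ of size at most $W$ such that all components of $G[Y]-\beta(Y)$ have weight at most $\mu(Y)/2$. Those of positive weight are the children of $Y$.

The forest has depth $O(\log K)$, so $|N(Y)\cup\beta(Y)|=O(W\log K)$. If $Y$ is the smallest region containing $X_j$, then $X_j$ meets $\beta(Y)$. Thus each $Y$ plays this role for at most $W$ indices $j$.

The *level* of $Y$ is $\lfloor\log_K\mu(Y)\rfloor\in\{0,\dots,r\}$. A *window* is a top region or a region of lower level than its parent. Windows of equal level are disjoint. Each region *belongs to* the smallest window containing it, which has the same level. By comparing weights, fewer than $K$ regions of any one depth belong to a given window. So $O(K\log K)$ regions belong to it in total.

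**Lanes.** For each $h$-set $E$ linked to $Z$, fix one linkage. If $Y$ is a window with $E\subseteq Y\cup N(Y)$, the *lane* $(Y,E)$ consists of these $h$ paths, each stopped at its first vertex outside $Y$. Their ends form an $h$-subset of $N(Y)$ that is again linked to $Z$. The level of the lane is that of $Y$.

Let $Y_1\subset\dots\subset Y_t$ be the windows containing $X_j$, so $t\le r+1$. Put $E_0=A_j$, and let $E_i$ be the set of ends of the lane $(Y_i,E_{i-1})$. Then $E_t\subseteq Z$. From now on we use only lanes that arise in this way for some $j$.

The start set of a lane in a window $Y$ is associated with a region $Y'$ belonging to $Y$. Either it is $A_j$, where $Y'$ is the smallest region containing $X_j$, or it is a subset of $N(Y')\cup\beta(Y')$, where $Y'$ is the parent of the preceding window. So each window has $O(KW^h(\log K)^{h+1})$ lanes. A vertex in the window can name such a lane by its level and its number within the window.

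**Routes.** A *route* is a path that ends in $Z$ and whose other vertices are labeled by lanes, subject to two rules. Each labeled vertex is followed by its successor in the lane it names. Two consecutive labels name the same lane, or the second has higher level.

We claim that there are $r$ disjoint routes starting in $A_j$. We splice paths by stable matchings, a known technique (see Pym 1969; Conforti, Hassin and Ravi 2003). Begin with the $h$ trivial routes in $E_t$. Suppose that $\mathcal Q$ is a family of disjoint routes that start in $E_i$ and use only lanes of $Y_{i+1},\dots,Y_t$. Let $\mathcal P$ be the lane $(Y_i,E_{i-1})$.

Form a bipartite multigraph on $\mathcal P$ and $\mathcal Q$ with one edge for each common vertex of two paths. It has a matching of size $|\mathcal Q|$, since each route starts at the end of a different path of $\mathcal P$. Let paths in $\mathcal P$ prefer earlier vertices, and let routes prefer later ones. The Gale–Shapley algorithm gives a stable matching. It is maximal, so it has at least $|\mathcal Q|/2$ edges.

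For each matched pair, follow the path of $\mathcal P$ up to the matched vertex and continue along the route. The results are disjoint paths: any other vertex shared by a retained initial segment and a retained final segment would be preferred by both, contrary to stability. Labeling the vertices before the matched vertex by $(Y_i,E_{i-1})$ makes them routes. After $t$ steps, at least $h/2^{r+1}\ge r$ routes remain. This proves the claim.

For a set $J$ of at least $N/W^r$ indices, the $r$ routes end in the same vertices $z_1,\dots,z_r$. These are the ports. For $j\in J$, let $a_{j,i}\in A_j$ be the start of the route to $z_i$. Choose distinct addresses $\sigma^j\in[K]^r$.

**The network.** We use three tracks.

1. A vertex is blank or holds a *message* from $[r]\times[K]$. Port $z_i$ must hold a message $(i,\sigma)$, and it displays $\sigma$. The other vertices of $Z$ are blank. A nonblank vertex outside $Z$ also names a lane in which it has a successor. That successor must hold the same message and, unless it lies in $Z$, name the same lane or one of higher level.
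2. For $j\in J$, a bit that is constant on $X_j$ says whether $X_j$ is *active*. If it is, each $a_{j,i}$ must hold the message $(i,\sigma^j_i)$.
3. Root the given tree. Each of its vertices is idle, stops, or points to a child. The root is not idle, and neither is a child that is pointed to. A vertex may stop only if it lies in an active $X_j$ with $j\in J$.

All these conditions are unary or lie on edges of $G$, and the number of values is as claimed. Let $C_j$ say that $X_j$ is inactive.

For (M1), activate only $X_j$, point to it in the tree, and write the messages $(i,\sigma^j_i)$ along its routes. For (M2), the third track forces some $X_l$ to be active. Follow successors from $a_{l,i}$. Each step advances in one lane, raises the level, or enters $Z$, so we reach $Z$. The message is preserved, so we reach $z_i$, and it displays $\sigma^l_i$. If the displayed address is $\sigma^j$, then $l=j$ and $C_j$ is violated. ∎

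If no tree of small degree exists, we use vertices of large degree to broadcast the address.

**Lemma 7.** *For every integer $b\ge1$ there are $h\ge\rho$ and $C$ such that the following holds for all $k\ge2$ and $P\ge\max(k,C)$. If $G$ has a reduced $(g(kh),h)$-residue $S$ with $|S|>P^C$, then $G$ has a $k$-driven memory with $d\ge2$ values and $M$ cells, where $(dP)^b\le M\le P^C$.*

*Proof.* Put $r=4b+1$, $h=\max(\rho,r2^{r+1})$ and $w=g(kh)$. Implied constants do not depend on $k$. Let $Z$ be as in Lemma 4(a). If $|Z|\ge(2P)^b$, take the trivial memory with $(2P)^b$ cells. Otherwise (G1) gives an integer $W=P^{O(1)}$ that exceeds $P$, $|Z|$ and the treewidth of $G$. Put
$$N_{r+1}=W^{h+2},\qquad N_i=N_{i+1}^{\,r}\quad(0\le i\le r).$$

**Receivers.** A *receiver* is a connected set with at least $h$ neighbors in $S$. Suppose there are no $N_0+W$ disjoint receivers. There are also no $W$ disjoint connected sets of treewidth greater than $w$, since each contains a core. By (G2), a set $F$ of size $P^{O(1)}$ hits all sets of both kinds.

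Let $S'\subseteq S$ consist of $F\cap S$ and the neighbors of all components of $G-S$ that meet $F$. A component of $G-S'$ is a component of $G-S$ or avoids $F$. Hence $S'$ is a residue, and Lemma 4(b) gives $|S|=|S'|\le h|F|$. For large $C$ this is a contradiction.

So there are $N_0$ disjoint receivers $X_j$ avoiding $Z$. By Lemma 4(a), each has an $h$-set $A_j$ of neighbors linked to $Z$. Fix a vertex $x_j\in X_j$.

**Hubs.** At stage $i=0,\dots,r$ we have distinct *hubs* $v_1,\dots,v_i$ and $N_i$ receivers that avoid them. Each hub has a *fan*, consisting of paths to the vertices $x_j$ of these receivers that share only the hub.

Let $i<r$ and $K=N_{i+1}$. Since $h>i$, each receiver is still connected to $Z$ after the hubs are deleted. So at least $K^r/W$ receivers lie in one component of the remaining graph. Take a minimal tree in this component that contains their vertices $x_j$.

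If its maximum degree is at most $K$, apply Lemma 6. For large $P$ we obtain a $k$-driven memory with $dP\le K^3W^{h+2}\le K^4$ and
$$M\ge K^r/W^{r+1}\ge K^{4b}\ge (dP)^b,$$
and we are done.

Otherwise the tree has a vertex $v_{i+1}$ with a fan to $K+1$ leaves. Each leaf is some $x_j$. At most one of their receivers contains $v_{i+1}$. We keep $K$ others and enter the next stage.

**Broadcast.** Suppose we reach stage $r$. The hubs are linked to $Z$. Indeed, a set $Q$ of fewer than $r$ vertices misses some hub. Since $N_r\ge2r$, there is a $j$ for which $Q$ misses both $X_j$ and the fan path from this hub to $x_j$. It also misses one of the $h$ paths from $A_j$ to $Z$. So $Q$ does not separate the hubs from $Z$.

Let $K=N_{r+1}$, and give the $K^r$ receivers distinct addresses $\sigma^j\in[K]^r$. The hubs are the ports and hold symbols from $[K]$. For each hub $v_i$ add a Boolean track. On the fan path from $v_i$ to $x_j$, every vertex other than $v_i$ holds 1 exactly if $v_i$ displays $\sigma^j_i$. Let $C_j$ forbid that all $r$ bits at $x_j$ equal 1. This is a memory with $d=2^rK$ values and $K^r\ge(dP)^b$ cells.

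In all cases $M\le N_0=P^{O(1)}$. ∎

We obtain an unconditional statement about every single graph.

**Theorem 1.** *For every integer $c\ge1$ there are $h\ge\rho$ and $C$ with the following property. Let $G$ be a graph, $k\ge2$ and $P\ge\max(k,C)$. Suppose that for each $d\le P^C$ a circuit of size $s$ compresses the $d$-valued networks on $G$ below $(P+d)^c+1$ bits. Then every reduced $(g(kh),h)$-residue of $G$ has at most $P^C$ vertices, or $\Lambda(k,P)\le(snP)^C$.*

*Proof.* If some reduced residue is larger, Lemma 7 with $b=3c$ gives a memory with $M\ge(dP)^{3c}>(P+d^3P^2)^c$ cells. Apply Lemma 2 with $m=P$, and enlarge $C$. ∎

**Theorem 2.** *Assume (H1).*

*(a) For a minor-monotone structural parameter $\pi$, the following are equivalent.*

1. ***CSP**($\pi$+dom) has a polynomial kernel.*
2. ***CSP**($\pi$+dom) has a polynomial compression.*
3. *There is a constant $\eta$ such that every graph $G$ has an $(\eta,\eta)$-residue of size $O(\pi(G)^\eta)$.*

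*(b) Let $\pi$ be any structural parameter that satisfies 2. There is a $c'$ such that, for every $\epsilon>0$, variable elimination of constant width reduces every instance to size $O((p+d)^{c'}n^\epsilon)$.*

*Proof.* Clearly 1 implies 2. By Lemma 4(c) and the bound (1), condition 3 implies 1 without any hypothesis.

Suppose 2 holds with output length at most $(p+d)^c$, and take $h,C$ from Theorem 1. With $G$ and $p=\pi(G)$ hard-wired, the compression gives circuits of size $(nP)^{O(1)}$ for all $d\le P^C$. So there is a $D$, independent of $k$, with the following property. For $P\ge\max(\pi(G),k,C)$, every reduced $(g(kh),h)$-residue $S$ satisfies $|S|\le P^C$ unless $\Lambda(k,P)\le(nP)^D$.

Let $\gamma>0$. By (H1), choose $k$ such that $\Lambda(k,P)>P^{D(1+1/\gamma)}$ for all large $P$. Let $P$ be the maximum of $\pi(G)$, $\lceil n^\gamma\rceil$ and a large constant. The second alternative is then impossible, so for every graph $G$,
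$$|S|=O(\pi(G)^C+n^{\gamma C}). \tag{2}$$
Since $h$ and $C$ do not depend on $\gamma$, the bounds (1) and (2) prove (b).

Now let $\pi$ be minor-monotone, and take $\gamma=1/(2Ch)$. Applying (2) to the minor from Lemma 5 gives
$$|S|=O\big(\pi(G)^C+(|S|+1)^{1/2}\big).$$
Hence $|S|=O(\pi(G)^C)$, which is condition 3. ∎

Condition 3 is purely combinatorial. The feedback edge number satisfies it: take the vertices of degree at least three that remain after repeatedly deleting leaves. Induced width, cycle cutset size and vertex cover number violate it. They are bounded on the graphs $K_{2\eta+2,N}$, but for large $N$ every $(\eta,\eta)$-residue contains the whole large side.

The equivalence in (a) fails if FPT = W[1]. In that case networks with $t$ variables can be solved in time $f(t)d^{O(1)}$, for an increasing time-constructible $f$. Let $\pi(G)$ be the minimum, over $t$, of $f(t)$ plus the number of vertices in components with more than $t$ vertices. This parameter is minor-monotone, and solving the small components gives a polynomial kernel. Yet disjoint copies of $K_{\eta+2}$ violate condition 3.

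With slightly more time, monotonicity can be dropped.

**Theorem 3.** *Assume (H2). For every structural parameter $\pi$, the following are equivalent.*

1. ***CSP**($\pi$+dom) has a polynomial kernel computable in quasi-polynomial time.*
2. ***CSP**($\pi$+dom) has a polynomial compression computable in quasi-polynomial time.*
3. *There is a constant $\eta$ such that every graph $G$ has a $((\log n)^\eta,\eta)$-residue of size $O(\pi(G)^\eta)$.*

*Proof.* As before, only the step from 2 to 3 needs an argument, and we may assume that $n$ is large. Let $(p+d)^c$ bound the output length. For $P\le n^{O(1)}$, the upper bounds on $\Lambda$ in Lemma 2 and Theorem 1 are quasi-polynomial in $n$. By (H2), choose $k=(\log n)^{O(1)}$ such that $\Lambda(k,3)$ exceeds them. Since $\Lambda(k,P)\ge\Lambda(k,3)$, Theorem 1 gives a $(g(kh),h)$-residue of size at most $\max(\pi(G),k,C)^C$.

It remains to remove $k$ from this bound. If $G$ has treewidth less than $g(k^2)$, the empty set is a suitable residue. Otherwise $G$ has a trivial memory with $k$ cells. Lemma 2 with $d=2$ and $m=3$ then gives $k\le(\pi(G)+72)^c$. ∎

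One may instead assume only $\Lambda(k,3)=k^{\omega(1)}$, the almost-everywhere form of NP ⊄ coNP/poly. The same proof with $k=\lceil n^\epsilon\rceil$ shows that a polynomial-time polynomial kernel forces $(n^{O(\epsilon)},h)$-residues of size polynomial in $\pi(G)$.

## 6 Constraint Networks over a Fixed Universe

Over a fixed universe, tables are wasteful. A variable with $q$ values and binary constraints is ruled out by at most $q$ of its neighbors, however many it has. We therefore record the effect of elimination by nogoods, as in Davis–Putnam resolution.

A *nogood* of a vertex set $X$ is an assignment $\alpha$ to a subset of $N(X)$ that has no extension to $X$ satisfying all constraints that meet $X$ and have their scope in $X\cup\operatorname{dom}\alpha$. Its *length* is $|\operatorname{dom}\alpha|$. *Nogood elimination* removes $X$ and the constraints meeting it, and forbids the minimal nogoods of $X$. This preserves satisfiability.

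**Lemma 8.** *Fix $q$. Given a $q$-valued network on $G$ and integers $2\le k\le M$, a nogood elimination can be carried out in time $n^{(k+\log M)^{O(1)}}$ with the following guarantee. The result has size quasi-polynomial in $M$, or $G$ has a $k$-driven memory with $M$ cells and $\max(16,q+1)$ values.*

*Proof.* Put $r=\lceil\log_2M\rceil$. Choose $h=O(r^2)$ with $h\ge\max(\rho,r)$ such that (G4) gives $r$ trees for $\kappa=h/2$. Compute a reduced $(g(kh),h)$-residue $S$, and let $Z$ be as in Lemma 4(a). Assume that there is no memory as described. Then $|Z|<M$, and $G$ has treewidth $M^{O(1)}$. Let $G'$ arise from $G$ by contracting each component of $G-S$ to a vertex.

**Step 1.** We show that $G'$ has no $M^{h+1}$ disjoint subgraphs of treewidth at least $g(2h)$.

Each such subgraph has a $2h\times2h$ grid minor. Merge its branch sets in $2\times2$ blocks and undo the contractions. The contracted vertices are pairwise nonadjacent, so we get an $h\times h$ grid model in $G$ in which every branch set meets $S$. Choose a *contact* from $S$ in each diagonal branch set. By Lemma 4(a), the $h$ contacts are linked to $Z$. Among $M^{h+1}$ disjoint grids, $M$ have linkages with the same set of ends.

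For the $j$th of these grids, add an auxiliary terminal $u_j$ adjacent to its contacts. After deleting fewer than $h/2$ edges and nonterminals, any two terminals still reach a common end. So (G4) gives $r$ trees through all terminals that are disjoint within $G$. Each tree contains a contact of every grid. We use four Boolean tracks.

The first track is constant along the tree edges that lie in $G$. The second is constant on each row of each grid, and the third on each column. At every contact these three tracks agree. Whenever contacts $a$ and $b$ are adjacent to $u_j$ in the same tree, row $a$ and column $b$ must agree in branch set $(a,b)$. As a result, all vertices of $G$ in tree $i$ hold the same bit $y_i$ on the first track, and every $y\in\{0,1\}^r$ is possible.

Choose distinct addresses $\sigma^j\in\{0,1\}^r$. In grid $j$, take a path through all branch sets of the first row. It meets every column, so it can read each $y_i$. Along this path, the fourth track accumulates the conjunction of the tests $y_i=\sigma^j_i$. Let $C_j$ require the final value to be 0. As ports take one contact of the first grid from each tree. They are linked to $Z$, so we have a $k$-driven memory with 16 values, a contradiction.

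**Step 2.** By Step 1, (G2) and (G3), we can compute a set $F$ of size $M^{O(h)}$ such that $G'-F$ has treewidth less than $g(2h)$. Let $R_0\subseteq S$ consist of $F\cap S$ and the neighbors of the contracted vertices in $F$.

Let $H$ arise from $G[S]$ by making $N(Y)$ a clique for each component $Y$ of $G-S$. Replacing contracted vertices by their neighbors in all bags shows that $H-R_0$ has treewidth less than $t=h\,g(2h)$. Compute an elimination order of $H-R_0$ of induced width less than $t$. In this graph, a connected set with last vertex $v$ then has fewer than $t$ neighbors after $v$.

**Step 3.** Put $\omega=4t^2+r$. We maintain a set $E$ of eliminated vertices, initially $V(G)\setminus S$, and a set $R$ of kept vertices, initially $R_0$. We also store the minimal nogoods of each component of $G[E]$. They will all have length at most $\omega$. Initially they are found by dynamic programming.

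Scan the vertices $v$ in the elimination order, skipping those already in $R$. Let $X$ be the component of $G[E\cup\{v\}]$ containing $v$. An assignment to a subset of $N(X)$ is a nogood of $X$ exactly if each of its $q$ extensions to $v$ violates a constraint on $v$ or contains a minimal nogood of a component of $G[X]-v$. So the minimal nogoods of $X$ have length at most $q\omega$ and can be listed in time $n^{O(q\omega)}$.

If all of them have length at most $\omega$, add $v$ to $E$. Otherwise *record* $X$, and add to $R$ the vertex $v$ and all neighbors of $X$ that come after $v$. At the end, output the constraints within $R$ and the stored nogoods, without duplicates. The output has size $((|R|+1)q)^{O(\omega)}$.

**Step 4.** It remains to bound the number $N$ of recorded sets. For a recorded $X$, the set $X\cap S$ is connected in $H-R_0$, and its neighborhood in $H$ is $N(X)$. So each recording adds at most $t$ vertices to $R$. Afterwards $v$ and all of $N(X)$ are kept, so the recorded sets are disjoint.

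In $H-R_0$, contract each recorded $X\cap S$ into its kept vertex, and delete the other eliminated vertices. This minor has at most $Nt$ vertices and treewidth less than $t$, hence at most $Nt^2$ edges. So at least half of the recorded sets have at most $4t^2$ neighbors outside $R_0$. Each of these has a minimal nogood with at least $r$ variables in $R_0$.

Suppose $N\ge2M(|R_0|+1)^r$. Then there are recorded sets $X_1,\dots,X_M$ with minimal nogoods $\alpha_1,\dots,\alpha_M$ whose domains contain the same $r$ vertices of $R_0$. We make these vertices Boolean ports. By Lemma 4(a) they are linked to $Z$. Choose distinct addresses $\sigma^j$.

Give the vertices of $X_j$ an extra value *off*, which all or none of them must take. Consider each original constraint that meets $X_j$ and has its scope in $X_j\cup\operatorname{dom}\alpha_j$. Substitute the values of $\alpha_j$ into it. Impose the result whenever $X_j$ is not off and every port in the original scope displays its bit of $\sigma^j$. The new scope is contained in the old one. Let $C_j$ say that $X_j$ is not off.

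If the ports display $\sigma^j$, then $X_j$ must be off, because $\alpha_j$ is a nogood. For any other address, $X_j$ need not be off, because $\alpha_j$ is minimal. This is a $k$-driven memory with $q+1$ values, a contradiction.

Hence $|R|\le|R_0|+2tM(|R_0|+1)^r$, and the output has size quasi-polynomial in $M$. ∎

**Theorem 4.** *Assume (H2). For every structural parameter $\pi$, the following are equivalent.*

1. *For every fixed universe $U$, the problem $U$-**CSP**($\pi$) has a compression of size quasi-polynomial in $p$, computable in quasi-polynomial time.*
2. *For every fixed universe $U$, nogood elimination gives such a compression.*

*Proof.* Clearly 2 implies 1. Assume 1, and let $q=|U|$. We may assume that $n$ is large and $p\le n^{O(1)}$. Let $B(p)$ be a quasi-polynomial bound on the output length of the compression for $9\max(16,q+1)^3$ values. By (H2) and Lemma 2 with $m=3$, there is a $k=(\log n)^{O(1)}$ such that $G$ has no $k$-driven memory with $M=B(p)+1$ cells and $\max(16,q+1)$ values.

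If $G$ has treewidth less than $g(k^2)$, eliminate all variables. Otherwise $G$ has $k$ disjoint $k$-cores. As there is no trivial memory with $M$ cells, we have $k<M$, and Lemma 8 applies. ∎

For $|U|\ge3$ the output can be rewritten as a binary network over $U$, which gives a kernel.

## 7 Conclusion

For networks of bounded arity, and subject to (H1) or (H2), we have determined which parameters of the constraint graph allow small kernels. They are those for which variable elimination already succeeds. For minor-monotone parameters combined with the number of values, the existence of a polynomial kernel thus becomes a question about graphs alone.

Two gaps remain. Over fixed universes our comparison is only quasi-polynomial, and its lower bound uses a larger universe than its upper bound. A polynomially tight version for one universe is open. Moreover, parameters such as the size of a Horn backdoor depend on the relations as well as on the graph, and they fall outside our theorems. It would be interesting to know whether one preprocessing method is optimal for these too.

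## References

Amir, A.; Beigel, R.; Gasarch, W. 2003. Some connections between bounded query classes and non-uniform complexity. *Inf. Comput.* 186.

Amir, E. 2010. Approximation algorithms for treewidth. *Algorithmica* 56.

Arnborg, S.; Corneil, D.; Proskurowski, A. 1987. Complexity of finding embeddings in a k-tree. *SIAM J. Algebraic Discrete Methods* 8.

Bellenbaum, P.; Diestel, R. 2002. Two short proofs concerning tree-decompositions. *Combin. Probab. Comput.* 11.

Ben Daniel, S. 2026. Consequences of polylogarithmic membership comparability for SAT. arXiv:2609.34952.

Bodlaender, H.; Fomin, F.; Lokshtanov, D.; Penninkx, E.; Saurabh, S.; Thilikos, D. 2016. (Meta) kernelization. *J. ACM* 63.

Bougeret, M.; Jansen, B.; Sau, I. 2022. Bridge-depth characterizes which minor-closed structural parameterizations of Vertex Cover admit a polynomial kernel. *SIAM J. Discrete Math.* 36.

Chekuri, C.; Chuzhoy, J. 2016. Polynomial bounds for the grid-minor theorem. *J. ACM* 63.

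Chekuri, C.; Korula, N. 2014. A graph reduction step preserving element-connectivity and packing Steiner trees and forests. *SIAM J. Discrete Math.* 28.

Chen, H.; Jansen, B.; Pieterse, A. 2020. Best-case and worst-case sparsifiability of Boolean CSPs. *Algorithmica* 82.

Cheriyan, J.; Salavatipour, M. 2007. Packing element-disjoint Steiner trees. *ACM Trans. Algorithms* 3.

Conforti, M.; Hassin, R.; Ravi, R. 2003. Reconstructing edge-disjoint flow paths. *Oper. Res. Lett.* 31.

Dechter, R. 1999. Bucket elimination: A unifying framework for reasoning. *Artif. Intell.* 113.

Dekker, D.; Jansen, B. 2024. Kernelization for feedback vertex set via elimination distance to a forest. *Discrete Appl. Math.* 346.

Dias, F.; Lima, Y. 2026. Limits and constants of OpenAI's claimed ETH refutation. arXiv:2611.00517.

Eén, N.; Biere, A. 2005. Effective preprocessing in SAT through variable and clause elimination. *Proc. SAT*.

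Fomin, F.; Golovach, P. 2026. Kernelization lower bounds under NP ≠ coNP. arXiv:2612.25558.

Fomin, F.; Lokshtanov, D.; Misra, N.; Saurabh, S. 2012. Planar F-deletion: Approximation, kernelization and optimal FPT algorithms. *Proc. FOCS*.

Gaspers, S.; Szeider, S. 2014. Guarantees and limits of preprocessing in constraint satisfaction and reasoning. *Artif. Intell.* 216.

Ghazy, A.; Greilhuber, J.; Hartmann, T. 2026. Exploring minimal blocking sets for kernelization lower bounds for F-minor deletion. arXiv:2610.18719.

Grohe, M. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54.

Jansen, B.; Kratsch, S. 2013. Data reduction for graph coloring problems. *Inf. Comput.* 231.

Makowsky, J. 2004. Algorithmic uses of the Feferman–Vaught theorem. *Ann. Pure Appl. Logic* 126.

Pym, J. 1969. The linking of sets in graphs. *J. London Math. Soc.* 44.

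Robertson, N.; Seymour, P. 1986. Graph minors II and V. *J. Algorithms* 7; *J. Combin. Theory B* 41.

Robertson, N.; Seymour, P. 2010. Graph minors XXIII. *J. Combin. Theory B* 100.

Szeider, S. 2011. Limits of preprocessing. *Proc. AAAI*. arXiv:1104.5566.
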